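# Which Censoring Schemes Permit Distribution-Free Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data that are coarsened at random by a completely unknown mechanism, with the probability of a complete record bounded below. For every VC class of possible incomplete records and every class of target events, we give a combinatorial condition that is necessary and sufficient for distribution-free learning. Whenever any method succeeds, every self-consistent estimator succeeds, including the nonparametric maximum likelihood estimator. We prove a finite sample bound and show that its dependence on the combinatorial parameters is necessary up to polynomial factors. We also determine the schemes under which all VC classes are learnable. For these, the rate is $n^{-1/2}$ up to logarithms, and support vector machines need no censoring model.

**Keywords:** coarsening at random, self-consistency, VC dimension, piercing number, learning rates.

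## 1. Introduction

In clinical studies, an incomplete record usually states that the subject's data lie in some set. The set is a half-line when follow-up ends early, an interval when an event occurs between visits, and a slice of the sample space when a covariate is lost. For a right censored lifetime, the Kaplan–Meier estimator obeys a distribution-free inequality (Bitouzé et al., 1999). In contrast, when missingness may depend arbitrarily on a continuous covariate, no estimator of a mean is uniformly consistent (Robins and Ritov, 1997). This paper locates the dividing line between these situations.

Goldberg and Kosorok (2012) constructed support vector machines (SVMs) for right censored data by inverse probability weighting. Their bounds contain the error of an estimator of the censoring distribution. They point out this drawback, and they call for methods that cover general missing data mechanisms under weaker assumptions. Later bounds retain such an error or control it by smoothness (Liu and Goldberg, 2020; Ausset et al., 2022). We ask when it is possible to learn with no model for either the data or the mechanism.

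The answer depends only on the family of sets that can be reported. Say that a set *splits* a record if the record meets both the set and its complement. Start with the target events, add the records that they split, then the records that those split, and so on. Our main result, Theorem 9, states that a VC class of targets is learnable if and only if, at each stage, the records split by any one set can be pierced by a bounded number of points. When this holds, every self-consistent estimator learns. When it fails, the scheme contains a Robins–Ritov experiment, possibly several steps away from the target, and nothing learns. This extends the characterization of Vapnik and Chervonenkis (1971) to coarsened data.

We also study rates. If finitely many points pierce all the records, the rate is nearly $n^{-1/2}$ for every VC class. In general, accuracy $\varepsilon$ involves about $\log(1/\varepsilon)$ stages, and the worst-case sample size is polynomial in the product of their piercing numbers. Thus, unlike with complete data, the probability of a single event can be uniformly estimable at only an arbitrarily slow rate.

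Coarsening at random is due to Heitjan and Rubin (1991); see also Gill et al. (1997). Self-consistent estimators were introduced by Efron (1967) and Turnbull (1976). They have mostly been studied one scheme at a time, with positive results for double and partly interval censoring (Gu and Zhang, 1993; Huang, 1999) and negative results for bivariate censoring (Tsai et al., 1986). The closest general work is van der Laan and Gill (1999), which gives sufficient conditions for asymptotic efficiency at a fixed distribution. Zeng et al. (2024) quantify the Robins–Ritov phenomenon for a discrete covariate. Other general results require an information-preserving random partition (Fotakis et al., 2021) or a restricted class of densities (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026). We know of no earlier necessary and sufficient condition.

The proofs use the identity of van der Laan (1995), the polynomial approximation idea of Demko et al. (1984), Maurey's sampling argument (Pisier, 1981), and the $(p,q)$-theorem of Matoušek (2004).

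Section 2 gives the setup, and Section 3 defines the learning method. Section 4 contains the results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Data Setup

The full data $X$ take values in $\mathcal X$ and have law $F$. A *scheme* is a family $\mathcal A$ of subsets of $\mathcal X$, each with at least two points. The record $O$ is either $\{X\}$, in which case $\delta=1$, or a member of $\mathcal A$ containing $X$, in which case $\delta=0$. We observe $n\ge3$ independent records with law $P$ and empirical measure $\mathbb P_n$. Fix $\kappa\in(0,1)$ and assume the following.

**(A1)** There is a $\sigma$-finite measure $g$ on $\mathcal A$ such that, for every $x\in\mathcal X$,
$$P(O\in dA\mid X=x)=1_A(x)\,g(dA),\qquad \pi(x):=1-g\{A:x\in A\}\ge\kappa .$$

**(A2)** $\mathcal A$ is a VC class.

Assumption (A1) is coarsening at random, in the strong sense of Jaeger (2005), together with positivity. It gives $P(dA)=F(A)g(dA)$. Let $\mathcal P$ be the set of all pairs $(F,g)$ satisfying (A1). Our lower bounds use finitely supported pairs, so they also hold under broader definitions of coarsening at random.

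Under (A2), the dual class $\{\{A:x\in A\}:x\in\mathcal X\}$ is also VC (Assouad, 1983). Let $d\ge1$ bound both VC dimensions.

We assume that all sets, relations and suprema below are measurable, and that points $x_A\in A$ can be selected measurably. This is automatic when $\mathcal X$ and $\mathcal A$ are countable. The letter $C$ denotes absolute constants.

In the examples, $T\in[0,t_0]$ is a failure time and $Z$ is a covariate in an infinite set $\mathcal Z$.

**Example 1. Stratified right censoring.** Suppose censoring depends on $(Z,T)$ only through a partition $R_1,\dots,R_N$ of $\mathcal Z$. Keeping only the stratum of each censored subject gives $\mathcal A=\{R_j\times(c,t_0]\}$.

**Example 2. Covariate-dependent right censoring.** Here $\mathcal A=\{\{z\}\times(c,t_0]\}$, and censoring is independent of $T$ given $Z$.

**Example 3. Partly interval censored data.** Here $X=T$, and $\mathcal A$ consists of all nondegenerate intervals.

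**Example 4. Lost covariates.** The covariate is retained for some censored subjects and lost for others. Then $\mathcal A$ consists of the sets $\{z\}\times(c,t_0]$ and $\mathcal Z\times(c,t_0]$.

### 2.2. Learnability

Let $\mathcal S$ be a class of subsets of $\mathcal X$ that is closed under complements. In classification, $S$ is the set on which a classifier errs, $F(S)$ is its risk, and $S^c$ corresponds to the opposite classifier.

**Definition 5.** The class $\mathcal S$ is *estimable* if there are estimators $\tilde F_n$ with
$$\sup_{\mathcal P}\mathbb E\sup_{S\in\mathcal S}|\tilde F_n(S)-F(S)|\to0 .$$
It is *learnable* if there is a sequence $\varepsilon_n\to0$ such that, for every nonempty $\mathcal S'\subset\mathcal S$, some rule $\hat S_n\in\mathcal S'$ satisfies $\mathbb EF(\hat S_n)\le\inf_{S\in\mathcal S'}F(S)+\varepsilon_n$ throughout $\mathcal P$.

### 2.3. Piercing Numbers

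A set of points *pierces* a family if it meets every member. For $\mathcal B\subset\mathcal A$, let $\tau(\mathcal B)\in\{0,1,\dots,\infty\}$ be the least $m$ such that every finite subfamily of $\mathcal B$ is pierced by at most $m$ points.

**Definition 6.** A set $E$ *splits* $A$ if both $A\cap E$ and $A\setminus E$ are nonempty. Let $\mathcal A_E$ be the family of members of $\mathcal A$ split by $E$. Define
$$\mathcal S_0=\mathcal S,\qquad \mathcal S_{k+1}=\mathcal S_k\cup\bigcup_{E\in\mathcal S_k}\mathcal A_E,\qquad \tau_k=\sup_{E\in\mathcal S_k}\tau(\mathcal A_E).$$

## 3. Self-Consistent SVM

A probability measure $\hat F$ is *self-consistent* if $\hat F(O_i)>0$ for all $i$ and
$$\hat F=\frac1n\sum_{i=1}^n\hat F(\,\cdot\mid O_i).$$
Any maximizer of $\prod_i\hat F(O_i)$ is self-consistent, so such measures exist. They need not be unique. Each of them satisfies
$$\hat Fu\ge\mathbb P_n(\delta u)\qquad\text{for all }u\ge0. \tag{1}$$

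For a class $\mathcal L$ of sets or functions, let
$$\mathrm{Err}_n(\mathcal L)=\sup_{\hat F}\,\sup_{\ell\in\mathcal L}|\hat F\ell-F\ell|,$$
where the first supremum is over all self-consistent measures.

Suppose that $X=(Z,Y)$. Let $L$ be a nonnegative convex loss and $H$ a reproducing kernel Hilbert space. The *self-consistent SVM* is
$$\hat f_\lambda=\operatorname*{argmin}_{f\in H}\ \lambda\|f\|_H^2+\int L(z,y,f(z))\,d\hat F(z,y).$$
In Example 1, $\hat F$ gives the uncensored observations the stratified Kaplan–Meier weights. For $N=1$ these are the weights used by Goldberg and Kosorok (2012) under independent censoring.

For a probability measure $Q$ and a bounded function $u$, write $Q(u|A)=Q(u1_A)/Q(A)$. When $Q(A)=0$, we set $Q(u|A)=u(x_A)$ unless stated otherwise. Define
$$B_Qu(\{x\})=u(x),\qquad B_Qu(A)=Q(u|A),\qquad \Lambda_Qu=\int 1_A\{u-Q(u|A)\}\,g(dA).$$
Part (b) of the next lemma is a form of van der Laan's (1995) identity.

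**Lemma 7.** *(a) The operator $\Lambda_Q$ is self-adjoint on $L_2(Q)$, its spectrum lies in $[0,1-\kappa]$, and $Q\Lambda_Qu=0$.*

*(b) If $\hat F$ is self-consistent, then for every bounded $u$,*
$$(\hat F-F)(u-\Lambda_{\hat F}u)=(\mathbb P_n-P)B_{\hat F}u. \tag{2}$$

*Both statements also hold if $Q(u|A)$ is set to $0$ when $Q(A)=0$.*

*Proof.* The map $u\mapsto1_A\{u-Q(u|A)\}$ is an orthogonal projection. Its range is orthogonal to the constants, and its quadratic form is at most $Q(1_Au^2)$. Integrating against $g$ proves (a).

The mean of $B_Qu(O)$ given $X=x$ is $(u-\Lambda_Qu)(x)$. Hence $PB_{\hat F}u=F(u-\Lambda_{\hat F}u)$. Self-consistency and (a) give $\mathbb P_nB_{\hat F}u=\hat Fu=\hat F(u-\Lambda_{\hat F}u)$. ∎

## 4. Theoretical Results

Assumptions (A1) and (A2) are in force throughout. Write
$$\theta=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad W_k=\prod_{j=0}^{k-1}(1+2\tau_j).$$

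### 4.1. Finite Sample Bounds

**Theorem 8.** *Let $\mathcal S$ have VC dimension $v$. For every $k\ge1$ and every $(F,g)\in\mathcal P$,*
$$\mathbb E\,\mathrm{Err}_n(\mathcal S)\le\frac{4\theta^k}{\kappa}+\frac{C\,7^kW_k}{\kappa}\sqrt{\frac{\{v+d(1+\tau_{k-1})\}\log^3n}{n}} .$$

The proof is in Appendix A.2. The estimator does not depend on $k$, $\kappa$ or $\mathcal S$, so it attains the minimum of this bound over $k$ without tuning.

### 4.2. Characterization of Learnability

**Theorem 9.** *The following are equivalent.*

*(a) $\mathcal S$ is learnable.*

*(b) $\mathcal S$ is estimable.*

*(c) $\sup_{\mathcal P}\mathbb E\,\mathrm{Err}_n(\mathcal S)\to0$.*

*(d) $\mathcal S$ is a VC class and $\tau_k<\infty$ for every $k\ge0$.*

*In particular, none of these properties depends on $\kappa$.*

*Proof.* To see that (d) implies (c), let $n\to\infty$ and then $k\to\infty$ in Theorem 8. Clearly (c) implies (b). Minimizing the estimated risk over $\mathcal S'$ to within $1/n$ shows that (b) implies (a).

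Assume (a), and suppose that $\mathcal S$ shatters $2M>2n$ points. Let $\mathcal S'$ consist of the members that contain exactly $M$ of them. Take $g=0$ and let $F$ be uniform on a random half of the points. The best member of $\mathcal S'$ has risk zero. Any selected member contains at least $M-n$ unseen points, and each of these is in the support with conditional probability at least $(M-n)/(2M)$. Hence $\varepsilon_n\ge(M-n)^2/(2M^2)$, and so $M$ is bounded.

It remains to show that (a) fails if some $\tau_k$ is infinite. This is done in Appendix A.4. ∎

We now return to the examples.

- In Example 1, $\tau_k\le N$, so every VC class is learnable.
- In Example 2, the event $\{T>t\}$ with $0<t<t_0$ splits infinitely many disjoint records, so $\tau_0=\infty$. Uniform guarantees therefore require some model. The same holds for bivariate right censoring under coarsening at random alone.
- In Example 3, an interval split by an interval $E$ contains an endpoint of $E$. For the class of half-lines, $\tau_k\le2$. Thus Turnbull's estimator of the distribution function is consistent uniformly over $\mathcal P$.
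- In Example 4, take the target $\{Z\in R\}$ and its complement, where $\emptyset\ne R\ne\mathcal Z$. They split only the nested sets $\mathcal Z\times(c,t_0]$, so $\tau_0=1$. For $c>0$, each of these splits infinitely many disjoint records, so $\tau_1=\infty$. Either kind of record alone permits learning this target, but the two together do not.

### 4.3. Learning Rates

We first determine the schemes that place no restriction on the target. With independent random signs $\sigma_i$, let
$$\mathrm{Rad}_n(\mathcal L)=\mathbb E\sup_{\ell\in\mathcal L}\Big|n^{-1}\sum_i\sigma_i\ell(X_i)\Big|$$
be the complete-data Rademacher complexity.

**Theorem 10.** *Let $\tau=\tau(\mathcal A)\ge1$.*

*(a) If $\tau<\infty$, then for every class $\mathcal L$ of $[0,1]$-valued functions,*
$$\mathbb E\,\mathrm{Err}_n(\mathcal L)\le\frac C\kappa\left\{\mathrm{Rad}_n(\mathcal L)+e^{4\tau/\kappa}\sqrt{\frac{\tau d\log^3n}{\kappa n}}\right\}.$$

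*(b) If $\tau=\infty$, there is a countable set $S$ such that $\{S,S^c\}$ is not learnable.*

The proof is in Appendix A.5. Let $\mathcal R(f)$ denote the $L$-risk and $\mathcal R^*$ the Bayes risk, and put
$$A_2(\lambda)=\inf_{f\in H}\{\lambda\|f\|_H^2+\mathcal R(f)\}-\mathcal R^* .$$

**Corollary 11.** *Suppose that $\tau(\mathcal A)<\infty$, the kernel is bounded by $1$, $L(z,y,0)\le1$, and $L$ is $c_L$-Lipschitz in its last argument. Then for $0<\lambda\le1$,*
$$\mathbb E\{\lambda\|\hat f_\lambda\|_H^2+\mathcal R(\hat f_\lambda)\}-\mathcal R^*\le A_2(\lambda)+c\sqrt{\frac{\log^3n}{\lambda n}},$$
*where $c$ depends only on $\kappa$, $d$, $\tau(\mathcal A)$ and $c_L$.*

*Proof.* The empirical and population minimizers have norm at most $\lambda^{-1/2}$. On this ball the losses are bounded by $b=1+c_L\lambda^{-1/2}$. By contraction, their Rademacher complexity is at most $2b/\sqrt n$. Apply Theorem 10(a) to the losses divided by $b$, and compare the two minimizers. ∎

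Next suppose only that $\tau_k\le\tau$ for all $k$. Optimizing $k$ in Theorem 8 gives the rate $n^{-\alpha}\log^{3/2}n$, where
$$\alpha=\frac{\log(1/\theta)}{2\log\{7(1+2\tau)/\theta\}} . \tag{3}$$
The next result shows that no estimator avoids such slow rates. Its proof is in Appendix A.5.

**Theorem 12.** *Let $b_1\le b_2\le\cdots$ be positive even integers. There are a countable scheme with $d=2$ and a class $\mathcal S=\{S,S^c\}$, with $\tau_0=1$ and $\tau_j\le b_j+1$, that have the following property. For every $\theta'\in(0,\theta)$ there is $c=c(\kappa,\theta')>0$ such that every estimator satisfies*
$$\sup_{\mathcal P}\mathbb E|\tilde F_n(S)-F(S)|\ge c\,\theta'^{\,k}\qquad\text{whenever }b_1\cdots b_k\ge2n^2 .$$

Rapidly growing $b_j$ give learnable problems with arbitrarily slow minimax rates. With $b_j=\tau-1$, no exponent above $2\log(1/\theta)/\log(\tau-1)$ is attainable. Together with (3), this shows that as $\tau\to\infty$, the best exponent valid for all schemes with $\sup_k\tau_k\le\tau$ lies between $\frac12-o(1)$ and $2+o(1)$ times
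$$\frac1{\log\tau}\,\log\frac{1+\sqrt\kappa}{1-\sqrt\kappa}.$$

## 5. Concluding Remarks

We characterized the VC censoring schemes and targets for which learning needs no model, and showed that self-consistency succeeds in all of these cases.

Several questions remain. First, the constants in the worst-case exponent differ by a factor of four, and we have not optimized the logarithms or the factor $e^{4\tau/\kappa}$. Second, the numbers $\tau_k$ decide learnability for each scheme, but our rate lower bound concerns the worst scheme with given numbers. Particular schemes, such as Example 3, may admit faster rates than (3). Third, we used complete records throughout. Schemes without them, such as current status data, require a different analysis.

## Appendix A. Proofs

### A.1. Auxiliary Results

We use Sauer's lemma, symmetrization, contraction, Massart's finite class lemma and the relative VC inequality in their standard forms (Boucheron et al., 2005).

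**Lemma 13.** *For every $\mathcal B\subset\mathcal A$, $g(\mathcal B)\le\tau(\mathcal B)$.*

*Proof.* By $\sigma$-finiteness, we may assume that $0<g(\mathcal B)<\infty$. We may also assume that $m=\tau(\mathcal B)<\infty$. Draw sets independently from $g$ normalized on $\mathcal B$. At every sample size, some point lies in at least a fraction $1/m$ of them. The uniform law of large numbers for the dual class gives
$$1/m\le\sup_x g\{A\in\mathcal B:x\in A\}/g(\mathcal B)\le1/g(\mathcal B).\qquad∎$$

**Lemma 14.** *For all integers $p,w$ there is $N$ with the following property. Let $\mathcal B\subset\mathcal A$ have $\tau(\mathcal B)\ge N$, let two distinct points be marked in each member, and let $U\subset\mathcal X$ have at most $w$ points. Then $\mathcal B$ has $p$ members such that:*

*(i) no point of $\mathcal X$ lies in more than $d$ of them;*

*(ii) none of them meets $U$ or contains a point marked in another.*

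*Proof.* The $(p,q)$-theorem of Matoušek (2004) states the following. Suppose the dual shatter function of a set system is $o(m^q)$, and let $p'\ge q$. Then there is a bound on the piercing number of all finite subfamilies of nonempty sets in which, among any $p'$ members, some $q$ have a common point.

This applies to $\mathcal A$ with $q=d+1$. Hence, for large $N$, some $p'=(4d+1)p+dw$ members of $\mathcal B$ satisfy (i). Delete the at most $dw$ members that meet $U$. Join two remaining members if one contains a marked point of the other. This graph has average degree at most $4d$. By Turán's theorem it has an independent set of size $p$. ∎

**Lemma 15.** *Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[0,1]$, and let $m\ge1$ be an integer. Let $\Psi(Q)$ consist of the $[0,1]$-valued functions $\psi$ of a record for which there are $h\in\mathcal H$ and $\mathcal B\subset\mathcal A$, with $\tau(\mathcal B)\le m$, such that:*

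- *$\psi(A)=Q(h|A)$ for all $A\in\mathcal A$ with $Q(A)>0$;*
- *$\psi(o)=h(x)$ for all records $o\notin\mathcal B$ and all $x\in o$.*

*Then*
$$\mathbb E\sup_{\hat F}\sup_{\psi\in\Psi(\hat F)}|(\mathbb P_n-P)\psi|\le C\left\{\mathrm{Rad}_n(\mathcal H)+\sqrt{\frac{md\log^3n}{\kappa n}}\right\}.$$

*Proof.* Put $\bar M=n/(C_0d\log n)$, where $C_0$ is a large absolute constant. We may assume that $m\le\bar M$, since otherwise the bound is trivial.

By the relative VC inequality, with probability at least $1-1/n$,
$$\mathbb P_n(\delta1_A)\ge\tfrac12P(\delta1_A)-1/\bar M\qquad\text{for all }A\in\mathcal A .$$
By (1), every $\hat F$ then belongs to the deterministic set
$$\mathcal Q=\{Q:\ Q(A)\ge\kappa F(A)/2-1/\bar M\text{ for all }A\in\mathcal A\}.$$
By symmetrization, it suffices to bound the Rademacher complexity of $\bigcup_{Q\in\mathcal Q}\Psi(Q)$.

Condition on the pairs $(X_i,O_i)$. Given $\psi$, choose $m$ points, not necessarily distinct, that pierce the sampled members of $\mathcal B$. Let $e_i$ indicate that $O_i$ is incomplete and contains one of these points. There are at most $(n+1)^{dm}$ possible vectors $(e_i)$, and
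$$\psi(O_i)=(1-e_i)h(X_i)+e_i\psi(O_i).$$
By contraction for products of bounded classes, the first term contributes at most $C\{\mathrm{Rad}_n(\mathcal H)+\sqrt{md\log n/n}\}$.

We approximate the second term by sampling. For an integer $M\le\bar M$, draw $M$ independent points from $Q$, and give each point $x$ a Bernoulli$(h(x))$ label. Let $\psi_M(A)$ be the average label of the $N_A$ points that fall in $A$, or $0$ if there are none. The mean squared error of $\psi_M(A)$ as an approximation to $\psi(A)$ is at most
$$\mathbb E\frac1{1+N_A}\le\min\Big\{1,\frac2{MQ(A)+1}\Big\}\le w_M(A):=\min\Big\{1,\frac4{\kappa MF(A)}\Big\}.$$
Therefore some outcome of the draws satisfies
$$\frac1n\sum_ie_i(\psi_M-\psi)^2(O_i)\le mY_M,\qquad Y_M:=\sup_x\frac1n\sum_{i:\,\delta_i=0}1\{x\in O_i\}\,w_M(O_i).$$
There are at most $2^M(n+1)^{d(m+M)}$ possible vectors $(e_i\psi_M(O_i))_i$.

For fixed $x$, the average in the definition of $Y_M$ has mean
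$$\int_{A\ni x}w_M(A)F(A)\,g(dA)\le\frac4{\kappa M}.$$
Symmetrization and Massart's lemma give $\mathbb EY_M\le4/(\kappa M)+C(\mathbb EY_M\,d\log n/n)^{1/2}$. Since $M\le\bar M$, it follows that $\mathbb EY_M\le C/(\kappa M)$.

Now chain along $M=m,2m,4m,\ldots\le\bar M$. By Massart's lemma, the initial approximation and each of the at most $\log_2n$ links contribute at most $C\sqrt{md\log n/(\kappa n)}$ in expectation. By the Cauchy–Schwarz inequality, the final remainder contributes at most $C\sqrt{m/(\kappa\bar M)}$, which is of the same order. ∎

### A.2. Proof of Theorem 8

We may assume that $\tau_{k-1}<\infty$. Fix $\hat F$ and $S\in\mathcal S$. Write $\Lambda=\Lambda_{\hat F}$, $B=B_{\hat F}$ and $u_j=\Lambda^j1_S$.

*Step 1: the functions $u_j$ are mixtures of indicators.* Records that are not split by $E$ contribute nothing to $\Lambda1_E$. Hence
$$\Lambda1_E=\int_{\mathcal A_E}\{1_{A\cap E}-\hat F(E|A)1_A\}\,g(dA). \tag{4}$$
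If an intersection of sets splits $A$, then one of those sets splits $A$. Iterating (4) therefore gives
$$u_j=\int1_E\,\mu_j(dE),\qquad j\le k,$$
for signed measures $\mu_j$. Here each $E$ is an intersection of members of $\mathcal S_j$, namely at most $j$ members of $\mathcal A$ and possibly $S$.

To bound the total variation of $\mu_j$, put $\nu(E)=g(\mathcal A_E)$ and $V_j=\int\nu\,d|\mu_j|$. By (4), $\|\mu_{j+1}\|\le2V_j$.

If $A\cap E$ splits $A'$, then either $A$ splits $A'$, or $A'\subset A$ and $E$ splits $A'$. Since $g\{A:A\supset A'\}\le1$, Fubini's theorem gives
$$\int_{\mathcal A_E}\nu(A\cap E)\,g(dA)\le\int_{\mathcal A_E}\nu(A)\,g(dA)+\nu(E).$$
Together with Lemma 13, this yields $V_0\le\tau_0$ and $V_{j+1}\le(1+2\tau_{j+1})V_j$. Consequently $\|\mu_j\|\le W_k$ for all $j\le k$.

*Step 2: empirical errors.* Let $\mathcal E_j$ be the class of all intersections of the kind just described, as $S$ ranges over $\mathcal S$. Define
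$$\xi_1=\sup_{\hat F}\sup_{E\in\mathcal E_{k-1}}|(\mathbb P_n-P)B_{\hat F}1_E|,\qquad \xi_2=\sup_{E\in\mathcal E_k}|(\mathbb P_n-P)(\delta1_E/\pi)|.$$
The logarithm of the number of traces of $\mathcal E_k$ on $n$ points is at most $C(v+kd)\log n$. Also, $\tau(\mathcal A_E)\le k\tau_{k-1}$ for $E\in\mathcal E_{k-1}$. Lemma 15, applied with $h=1_E$ and $\mathcal B=\mathcal A_E$, and Massart's lemma give
$$\mathbb E(\xi_1+\xi_2)\le\frac C\kappa\sqrt{\frac{k\{v+d(1+\tau_{k-1})\}\log^3n}{n}}. \tag{5}$$
By (2), telescoping and Step 1, for all $j\le k$,
$$|(\hat F-F)(u_0-u_j)|\le kW_k\xi_1,\qquad|(\mathbb P_n-P)(\delta u_j/\pi)|\le W_k\xi_2. \tag{6}$$

*Step 3: polynomial approximation.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$R(s)=\sum_{j=0}^kr_js^j=T_k\Big(\frac{2s}{1-\kappa}-1\Big)\Big/T_k\Big(\frac{1+\kappa}{1-\kappa}\Big).$$
The denominator is at least $\theta^{-k}/2$. Thus $R(1)=1$ and $|R|\le2\theta^k$ on $[0,1-\kappa]$. The roots of $R$ are positive, and $T_k(z)\le2^{k-1}z^k$ for $z\ge1$. Hence
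$$\sum_j|r_j|=|R(-1)|\le\Big\{\frac{2(3-\kappa)}{(1+\sqrt\kappa)^2}\Big\}^k\le6^k .$$

Let $\rho=R(\Lambda)1_S=\sum_jr_ju_j$. By Lemma 7(a), $\hat F|\rho|\le2\theta^k$. Since $F\rho=P(\delta\rho/\pi)$, inequalities (1) and (6) give
$$|F\rho|\le\kappa^{-1}\hat F|\rho|+6^kW_k\xi_2 .$$
Finally, $1_S=\rho+\sum_jr_j(u_0-u_j)$, and so
$$|\hat F(S)-F(S)|\le4\theta^k/\kappa+6^kW_k(k\xi_1+\xi_2).$$
The right side does not depend on $S$ or $\hat F$. The theorem follows from (5) and $k^{3/2}6^k\le C7^k$. ∎

### A.3. Two Indistinguishable Models

Both lower bounds use the following construction.

Let $K$ be a finite set with two distinguished points $x\ne y$, and let $Q$ be a strictly positive probability on $K$. Let $E_1,\dots,E_k\subset K$ be records with weights $g_1,\dots,g_k$. Write $I=1-\Lambda_Q$, so that
$$Ia=\pi a+\sum_jg_j1_{E_j}Q(a|E_j).$$
Suppose that $|a|\le1/2$ and that, for some $\beta\ge0$,
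$$Q(w)\,Ia(w)=\beta\,(1\{w=x\}-1\{w=y\}),\qquad w\in K. \tag{7}$$
Summing over $w$ gives $Qa=0$. Define two models by
$$Q^\pm=(1\pm a)Q,\qquad g_j^\pm=g_j\{1\mp Q(a|E_j)\}.$$

In both models, the record $E_j$ has probability $g_jQ(E_j)\{1-Q(a|E_j)^2\}$. The conditional probability that no $E_j$ is reported is $\pi(1\mp a)\pm Ia$. Thus the complete record $w$ has probability
$$Q(w)\,\{\pi(1-a^2)+a\,Ia\pm Ia\}(w).$$
By (7), the two laws differ only by an excess $2\beta$, located at $x$ in the model $+$ and at $y$ in the model $-$.

Remove this excess by introducing a further record $*$. In the model $+$, it is produced from $x$ with probability $\eta^+=2\beta/Q^+(x)$. In the model $-$, it is produced from $y$ with probability $\eta^-=2\beta/Q^-(y)$. The two laws of the record now coincide.

The record $*$ violates coarsening at random. We repair this by the randomization idea of Robins and Ritov (1997). Suppose that $x$ and $y$ have copies $x_i,y_i$, $1\le i\le2M$, and that there are records $B_i\supset\{x_i,y_i\}$ containing no other point used in the construction. Group the indices into $M$ couples, and let $J$ contain one random index from each couple, chosen independently and uniformly. Make the following assignments.

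- Spread the mass $Q^\pm(x)$ uniformly over $\{x_i:i\in J\}$.
- Spread the mass $Q^\pm(y)$ uniformly over $\{y_i:i\notin J\}$.
- Put $g^+(B_i)=\eta^+1\{i\in J\}$ and $g^-(B_i)=\eta^-1\{i\notin J\}$.

Both models now have the form (A1). Positivity will be checked in each application.

A record of type $x$, $y$ or $*$ reveals a uniformly distributed couple and an index within it. If no couple occurs twice, then after averaging over $J$, the revealed indices are independent and uniform within their couples in both models. Hence the two mixtures of $n$-sample laws satisfy
$$\mathrm{TV}\le n^2/(2M). \tag{8}$$

### A.4. Completion of the Proof of Theorem 9

Suppose that some $\tau_k$ is infinite. After possibly decreasing $k$, there are chains
$$E_0=S\in\mathcal S,\qquad E_1,\dots,E_k\in\mathcal A,$$
in which each set splits the next and $\tau(\mathcal A_{E_k})$ is arbitrarily large. We take each chain to be a shortest one from $\mathcal S$ to its last set. Then its members are distinct, and
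$$E_i\text{ does not split }E_j\qquad\text{when }j\ge i+2. \tag{9}$$

*Step 1: a finite configuration.* For each $j\ge1$, choose one point of $E_j\cap E_{j-1}$ and one of $E_j\setminus E_{j-1}$. Call the resulting set $U$.

Fix $M$. For a suitable chain, Lemma 14 provides $B_1,\dots,B_{2M}\in\mathcal A_{E_k}$, with marked points $x_i\in B_i\cap E_k$ and $y_i\in B_i\setminus E_k$, that satisfy its conclusions (i) and (ii). By first taking more sets and applying the pigeonhole principle, we may assume that all the $x_i$ belong to the same members of the chain, and likewise all the $y_i$.

Put $x=x_1$, $y=y_1$ and $K=U\cup\{x,y\}$. There are finitely many isomorphism types of $K$ with its two distinguished points and the traces of $E_0,\dots,E_k$. One type therefore occurs for arbitrarily large $M$. Fix that type. All constants chosen below depend only on the type, $d$ and $\kappa$.

The set $K$ meets both $S$ and $S^c$. Choose a strictly positive probability $Q$ on $K$ with $Q(S)=1/2$.

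*Step 2: influence passes along the whole chain.* Put $\Pi_ju=1_{E_j}\{u-Q(u|E_j)\}$. For small weights $g_j$, let
$$\phi=I^{-1}1_S=\sum_{r\ge0}\Big(\sum_jg_j\Pi_j\Big)^r1_S .$$
We claim that $\phi(x)\ne\phi(y)$ for some positive weights with $\sum_jg_j\le(1-\kappa)/2$. For $k=0$ this is immediate.

For $k\ge1$, consider the coefficient of $g_1\cdots g_k$ in the power series. It is a sum over all orders of applying $\Pi_1,\dots,\Pi_k$ to $1_S$. By (9), $\Pi_j$ annihilates every function of $1_{E_0},\dots,1_{E_{j-2}}$. Thus only the increasing order contributes, and the coefficient is $\Pi_k\cdots\Pi_11_S$.

Let $p_j=Q(E_{j-1}|E_j)$. The choice of $U$ ensures that $0<p_j<1$. We show by induction that
$$\Pi_j\cdots\Pi_11_S=\gamma_j1_{E_j}(1_{E_{j-1}}-p_j),\qquad\gamma_j\ne0. \tag{10}$$
This holds for $j=1$ with $\gamma_1=1$. By (9), $1_{E_{j-1}}$ takes a constant value $e\in\{0,1\}$ on $E_{j+1}$. On that set, the right side of (10) equals $\gamma_j(e-p_j)1_{E_j}$. Hence (10) holds for $j+1$, with $\gamma_{j+1}=\gamma_j(e-p_j)\ne0$.

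Since $x\in E_k$ and $y\notin E_k$, the coefficient is nonzero at $x$ and zero at $y$. Thus $\phi(x)-\phi(y)$ is a nonzero analytic function of the weights. It cannot vanish on an open set, which proves the claim. Fix such weights.

*Step 3: the lower bound.* For small $\beta>0$, let
$$a=\beta I^{-1}\{1_{\{x\}}/Q(x)-1_{\{y\}}/Q(y)\}.$$
Then $|a|\le1/2$ and (7) holds. Apply the construction of Appendix A.3. By Lemma 14(i), at every point of $\mathcal X$ the probability of an incomplete record is at most
$$\tfrac34(1-\kappa)+d\max(\eta^+,\eta^-).$$
This is at most $1-\kappa$ for a sufficiently small $\beta$ that does not depend on $M$. Hence all the resulting models belong to $\mathcal P$.

By self-adjointness, their full-data laws satisfy
$$F^\pm(S)=\tfrac12\pm Q(a1_S)=\tfrac12\pm\Delta,\qquad\Delta=\beta\{\phi(x)-\phi(y)\}\ne0 .$$
For the subclass $\{S,S^c\}$, the wrong choice costs $2|\Delta|$. By (8), every rule has worst-case expected excess risk at least $|\Delta|\{1-n^2/(2M)\}$. Letting $M\to\infty$ gives $\varepsilon_n\ge|\Delta|$ for every $n$. Thus $\mathcal S$ is not learnable. ∎

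### A.5. Additional Proofs

**Proof of Theorem 10(a).** In this proof, conditional means on $\hat F$-null sets are $0$. By Lemma 13, $g(\mathcal A)\le\tau$.

Fix $\ell\in\mathcal L$. By Lemma 7(a), there is $a\in L_2(\hat F)$ with $a-\Lambda_{\hat F}a=\ell$. Put $q_A=\hat F(A)$ and $c_A=\hat F(a|A)$. We first show that
$$1+\int|c|\,dg\le e^{4\tau/\kappa}. \tag{11}$$

For $0<s\le1$, define
$$D(s)=1+\int_{q>s}|c|\,dg,\qquad h_s=\int_{q\le s}c_A1_A\,g(dA).$$
Then $D(s)$ is finite and $D(1)=1$. The equation for $a$ gives $|\pi a+h_s|\le D(s)$ almost everywhere under $\hat F$. Therefore
$$\int_{q\le s}qc^2\,dg=\hat F(ah_s)\le\hat F\Big\{\frac{(\pi a+h_s)h_s}{\pi}\Big\}\le\frac{D(s)}\kappa\int_{q\le s}q|c|\,dg .$$
The Cauchy–Schwarz inequality now gives
$$\int_{q\le s}q|c|\,dg\le\frac{D(s)}{\kappa}\int_{q\le s}q\,dg .$$
It follows that
$$D(s/2)\le D(s)\Big\{1+\frac2\kappa\int_{q\le s}\frac qs\,dg\Big\}.$$
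Multiply these inequalities over $s=1,1/2,1/4,\dots$. For each $q$, the sum of $q/s$ over dyadic $s\ge q$ is at most $2$. This proves (11).

Now define, at every point of $\mathcal X$,
$$u=\frac1\pi\Big\{\ell-\int c_A1_A\,g(dA)\Big\}.$$
Then $u=a$ almost everywhere under $\hat F$, so $\hat F(u|A)=c_A$ for all $A$. Consequently $u-\Lambda_{\hat F}u=\ell$ everywhere. By (2),
$$(\hat F-F)\ell=(\mathbb P_n-P)B_{\hat F}(\ell/\pi)-\int c_A\,(\mathbb P_n-P)B_{\hat F}(1_A/\pi)\,g(dA).$$
Apply Lemma 15, with $\mathcal B=\mathcal A$, to the classes $\{\kappa\ell/\pi:\ell\in\mathcal L\}$ and $\{\kappa1_A/\pi:A\in\mathcal A\}$. Their Rademacher complexities are at most $\mathrm{Rad}_n(\mathcal L)$ and $C\sqrt{d\log n/n}$, respectively. The result follows from (11). ∎

**Proof of Theorem 10(b).** Mark two points in every record. For $p=1,2,\dots$, apply Lemma 14 to $\mathcal A$, taking $U$ to be the marked points of all records selected at earlier stages. All the selected marked points are then distinct.

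Let $S$ contain exactly one marked point of each selected record. For every $p$, the set $S$ splits $p$ records that need at least $p/d$ piercing points. Thus $\tau(\mathcal A_S)=\infty$, and Theorem 9 applies. ∎

**Proof of Theorem 12.** Let $\mathcal X$ be the rooted tree in which each vertex at depth $j-1$ has $b_j$ children. Let $A_w$ consist of the vertex $w$ and its children. Take $\mathcal A=\{A_w:w\in\mathcal X\}$, and let $S$ consist of the root.

Two records share at most one point, and each point lies in at most two records. Hence we may take $d=2$. The set $S$ splits only the record of the root, and $A_w$ splits only the records of the parent and children of $w$. This gives the stated bounds on $\tau_j$.

Choose $\kappa_1\in(\kappa,1)$ so that $\theta_1=(1-\sqrt{\kappa_1})/(1+\sqrt{\kappa_1})$ exceeds $\theta'$. In Appendix A.3, take $K=\{0,\dots,k+1\}$ with $Q$ uniform, $x=k$ and $y=k+1$. For $1\le j\le k$, take $E_j=\{j-1,j\}$ and $g_j=(1-\kappa_1)/2$.

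Put $a_0=t\theta_1^k$ with $t>0$. Determine $a_1,\dots,a_k$ successively from the equations $Ia(j)=0$, $0\le j<k$. The equation at $0$ makes $a_1$ a fixed multiple of $a_0$. The remaining equations are
$$\kappa_1a_j+\frac{1-\kappa_1}4(a_{j-1}+2a_j+a_{j+1})=0,$$
whose characteristic roots are $-\theta_1$ and $-1/\theta_1$. Finally put $a_{k+1}=-Ia(k)$.

It follows that $|a|\le c_1t$, where $c_1$ depends only on $\kappa_1$. After replacing $a$ by $-a$ if necessary, (7) holds. If $c_1t\le1/2$, then $\eta^\pm\le4c_1t$.

Transfer this model to the tree. For $j<k$, spread the mass of state $j$ uniformly over depth $j$. For $1\le j\le k$, give weight $g_j^\pm$ to each $A_w$ with $w$ at depth $j-1$. Let the $x_i$ be the vertices at depth $k$, let $y_i$ be a child of $x_i$, and put $B_i=A_{x_i}$. Form the couples from siblings, so that $M=b_1\cdots b_k/2$.

Every vertex at depth $k-1$ then has exactly half of its children indexed by $J$. Hence, given its type, a record of any type other than $x$, $y$ or $*$ is uniformly distributed, independently of $J$ and of the model. Thus (8) applies and gives $\mathrm{TV}\le1/2$.

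The probability of an incomplete record is everywhere at most $(1-\kappa_1)(1+c_1t)+4c_1t$. This is at most $1-\kappa$ for a sufficiently small $t$ that does not depend on $k$.

The values of $F(S)$ in the two models differ by $2t\theta_1^k/(k+2)$. Every estimator therefore has worst-case expected error at least $t\theta_1^k/\{2(k+2)\}$, which is at least $c\,\theta'^{\,k}$. ∎
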